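# HSVI for zs-POSGs without Horizon or Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic search value iteration (HSVI) solves 2-player zero-sum partially observable stochastic games (zs-POSGs) to any accuracy in finite time, provided that the horizon is finite or the rewards are discounted. Without either assumption, convergent solvers have required a single agent or a perfectly informed player. We treat undiscounted infinite-horizon zs-POSGs with private observations on both sides and rewards of both signs. We only assume that endless play favours the maximizer, which finite-horizon and discounted games satisfy vacuously. An extension of HSVI decides whether the value is finite and, if so, returns in finite time an $\epsilon$-approximation of it and finite-memory $\epsilon$-optimal strategies. Its search depth is logarithmic in $1/\epsilon$. The result is tight in two ways. With positive rewards, quadruply exponential time is both sufficient and necessary. If the strict inequality in our assumption is made weak, the problem becomes undecidable.

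## 1 Introduction

Many adversarial planning problems have no natural deadline. A pursuit lasts until the evader is caught, and meanwhile both sides act on private observations. We study such problems as 2-player zero-sum partially observable stochastic games (zs-POSGs) with an infinite horizon and no discount. The aim is to compute the value up to $\epsilon$, with a strategy for each player that secures it up to $\epsilon$ against any opponent.

For finite horizons, one option is the sequence-form linear program [5]. Another is dynamic programming over occupancy states. Delage, Buffet and Dibangoye [1] adapted Smith and Simmons' HSVI [6] to this setting. Their main theorem states that the resulting algorithm, zs-OMG-HSVI, reaches $\epsilon$-optimality in finite time (see also [2]), and they extend it to discounted games. Later point-based solvers [3, 4] scale better and are also analysed for finite horizons. In each case, the horizon or the discount bounds the search depth in advance.

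When neither is available, approximating the value is undecidable in general, even for one agent [7]. The classical remedy, under full observation, is to assume that non-termination is costly for the minimizer [8, 9]; Patek [10] studied it for POMDPs. With positive costs, approximation algorithms exist for POMDPs [11, 12] and for games in which one player is perfectly informed [13]. When both players have private observations, one can decide whether termination can be forced almost surely [14, 15]. To our knowledge, no algorithm was known for approximating the value.

We extend the convergence theorem of [1] to this setting in three steps. First, we turn a weak qualitative assumption on endless play into a linear lower bound on the return in terms of the duration (Sec. 3.1). Second, we enclose the value between those of two finite-horizon games and show that their gap shrinks geometrically (Secs. 3.2 and 3.3). Third, we derive a solver whose strategies keep their guarantees in the infinite game (Sec. 4). Sec. 5 proves matching lower bounds.

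Two ingredients are borrowed. The analysis of almost-sure termination is that of [14, 15]. The scheme of optimizing for a while and then playing at random comes from [11, 13].

## 2 Background

*Note:* We write $\exp_1(x)=2^x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class 4EXP contains the languages decidable in time $\exp_4(\mathrm{poly})$. All input numbers are rational, and $|G|$ is the encoding length of a game $G$.

A zs-POSG is here a tuple $G=\langle \mathcal S,\mathcal A^1,\mathcal A^2,\mathcal Z^1,\mathcal Z^2,P,r,b_0,g\rangle$, where

- $\mathcal S$, $\mathcal A^i$ and $\mathcal Z^i$ are finite sets of states, actions and observations;
- $P(s',z^1,z^2\mid s,a^1,a^2)$ gives the law of the next state and the two private observations;
- $r(s,a^1,a^2)$ is paid by Player 2 to Player 1, and $\bar r=\max|r|$;
- $g\in\mathcal S$ is an absorbing *goal* state with zero reward, and $\mathcal S^\circ=\mathcal S\setminus\{g\}$;
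- $b_0$ is the initial distribution, supported in $\mathcal S^\circ$.

The players need not notice that $g$ has been reached. A behavioral strategy $\beta^i$ maps each action-observation history $\theta^i$ of Player $i$ to a distribution over $\mathcal A^i$. By Kuhn's theorem, we move freely between such strategies and mixtures of pure ones.

Let $S_t$ and $R_t$ be the state and reward at time $t\ge0$, and let $T\le\infty$ be the first time at which $S_t=g$. For a given strategy profile, put
$$m_t=\Pr(T>t),\qquad J_n=\mathbb E\sum_{t<n}R_t,\qquad J=\lim_{n\to\infty} J_n .$$
Lemma 2 will show that this limit exists. The game has *value* $V^*$ if $\sup_{\beta^1}\inf_{\beta^2}J=\inf_{\beta^2}\sup_{\beta^1}J=V^*$.

### 2.1 Replacing the Horizon and the Discount

Write $\Pr_{s,\pi}$ and $J_n(s,\pi)$ when play starts in $s$ under the pure profile $\pi$.

**Assumption (D).** *If $s\in\mathcal S^\circ$ and a pure profile $\pi$ satisfy $\Pr_{s,\pi}(T<\infty)=0$, then $J_n(s,\pi)>0$ for some $n$.*

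A finite horizon is encoded by storing the time in the state and moving to $g$ at the end. A discount $\gamma<1$ is encoded by moving to $g$ with probability $1-\gamma$ at each step. In both cases no profile avoids $g$, so (D) holds for all the games treated in [1].

(D) also holds when all rewards outside $g$ are positive. More generally, it holds when every profile that avoids $g$ has infinite return, in the spirit of [8, 9]. It concerns only observation-based strategies, and it does not require that anyone can force termination. We assume (D) throughout Secs. 3 and 4.

### 2.2 Solving Finite-Horizon Games

**Theorem 1** ([1, Thm. 3 and Sec. 4.3], [5]). *Given a finite-horizon zs-POSG and $\eta>0$, zs-OMG-HSVI stops in finite time. It provides numbers $\underline v\le\overline v\le\underline v+\eta$, a strategy of Player 1 that guarantees at least $\underline v$, and a strategy of Player 2 that guarantees at most $\overline v$. The sequence-form LP does the same with $\eta=0$, in time polynomial in the encoding length of the game tree.*

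The proof in [1] relies on the optimal value being Lipschitz-continuous in the occupancy state. This fails under (D).

*Example.* An object lies in box 1 or box 2, with probabilities $1-\delta$ and $\delta\le1/2$. Player 1 has been told the box and has a single action, so this distribution is the occupancy state. Player 2 is blind and pays 1 per search. Searching the right box ends the game with probability $1/2$. At $\delta=0$ the value is 2. If box 2 is first searched at time $t$, the expected cost is at least
$$2+(1-\delta)2^{-t}+\delta t\ \ge\ 2+\tfrac12\min\{\sqrt\delta,\ \delta\log_2(1/\delta)\},$$
as seen by comparing $t$ with $\frac12\log_2(1/\delta)$. The value therefore has infinite slope at $\delta=0$.

### 2.3 Safe Actions

For $B\subseteq\mathcal S^\circ$, define
$$\mathrm{next}(B,a^2,z^2)=\{s'\in\mathcal S^\circ:\ P(s',z^1,z^2\mid s,a^1,a^2)>0\text{ for some }s\in B,\ a^1,\ z^1\}.$$
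Iterating this map from $B_0=\mathrm{Supp}(b_0)$ along a history $\theta^2$ gives the set $B(\theta^2)$ of non-goal states that Player 2 cannot rule out.

Let $\mathcal F$ be a family of subsets of $\mathcal S^\circ$, and let $s\in B\in\mathcal F$.

- An action $a^2$ is *$\mathcal F$-allowed* at a set $B'$ if $\mathrm{next}(B',a^2,z^2)\in\mathcal F$ for all $z^2$.
- An *$\mathcal F$-path* from $(s,B)$ is a finite sequence of positive-probability transitions from $s$ in which Player 2 uses only $\mathcal F$-allowed actions. Her set starts at $B$ and is updated by $\mathrm{next}$.
- A pure strategy of Player 1 *evades* from $(s,B)$ in $\mathcal F$ if no $\mathcal F$-path from $(s,B)$ consistent with it reaches $g$.

Let $\mathcal F_0$ contain all subsets of $\mathcal S^\circ$. Obtain $\mathcal F_{k+1}$ from $\mathcal F_k$ by removing each $B$ such that Player 1 can evade in $\mathcal F_k$ from $(s,B)$ for some $s\in B$. Let $\mathcal W$ be the final family. It contains $\emptyset$.

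We call the $\mathcal W$-allowed actions *safe*. A strategy $\beta^2$ is *safe* if $B(\theta^2)\in\mathcal W$ for every history $\theta^2$ consistent with it, that is, whose actions all have positive probability under $\beta^2$.

**Lemma 1** (adapted from [14, 15]; proof in App. A). *The family $\mathcal W$ is computable in time $\exp_2(\mathrm{poly}(|G|))$, and each $B\in\mathcal W$ has a safe action. Moreover:*

*(i) Player 1 has a finite-memory strategy $\beta^1_{\rm pun}$, computable in the same time, under which $\Pr(T=\infty)>0$ against every unsafe $\beta^2$.*

*(ii) Suppose that, from a history with $B(\theta^2)\in\mathcal W$, Player 2 picks uniformly among safe actions forever. Whatever the past and the strategy of Player 1, the expected remaining time to $g$ is at most*
$$D=N\,(|\mathcal A^2|/p_{\min})^{N},\qquad N=2^{|\mathcal S|2^{|\mathcal S|}},$$
*where $p_{\min}$ is the least positive entry of $P$.*

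We call the behaviour in (ii) the *fallback*, and set $U=\bar rD$.

## 3 Properties and Approximations of the Optimal Value

We first relate the return to the duration of play (Sec. 3.1). We then define an upper and a lower approximation (Sec. 3.2) and bound their gap (Sec. 3.3).

### 3.1 A Drift Inequality

Assumption (D) says nothing about profiles that terminate slowly. Compactness nevertheless yields a bound for all profiles.

**Lemma 2** (proof in App. B.1). *One can compute rationals $c>0$ and $d\ge0$ such that, for every profile and all $0\le t\le n$,*
$$\mathbb E\sum_{j=t}^{n-1}R_j\ \ge\ c\sum_{j=t}^{n-1}m_j-d\,m_t. \tag{1}$$
*If all rewards outside $g$ are positive, one can take for $c$ the least of them, and $d=0$.*

If $\mathbb E[T]=\sum_j m_j$ is finite, the series of expected rewards converges absolutely. Otherwise (1) gives $J_n\to+\infty$. Hence
$$J\text{ exists in }[-d,+\infty],\quad\text{and}\quad J<\infty\iff\mathbb E[T]<\infty. \tag{2}$$

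### 3.2 Bounding Approximations

Suppose that $B_0\in\mathcal W$. For $H\ge1$ and $u\in\mathbb R$, let $G_H^u$ be the $H$-step game in which Player 2 may use only safe actions and the payoff is
$$J_H+u\,m_H .$$
Let $V_H^u$ be its value.

This is an ordinary zs-POSG of horizon $H+1$. Its state also stores the time and the set $B(\theta^2)$, an unsafe action acts as a fixed safe one, and the last step pays $u$ outside $g$. Player 2 can perform this substitution herself, because she can track $B(\theta^2)$. Theorem 1 therefore applies to $G_H^u$.

**Lemma 3** (proof in App. B.2).

*(i) If $\beta^2$ guarantees at most $\overline v$ in $G_H^{U}$, then $\beta^2$ followed by the fallback guarantees at most $\overline v$ in $G$.*

*(ii) Let $\beta^1$ guarantee at least $\underline v$ in $G_H^{-d}$, and extend it by a fixed action after time $H$. For $\delta\in(0,1]$, playing $\beta^1_{\rm pun}$ with probability $\delta$ and $\beta^1$ otherwise guarantees at least $\underline v-\delta(|\underline v|+d)$ in $G$.*

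### 3.3 Width of the Approximations

The two games differ only on plays that survive for $H$ steps. At an equilibrium, such plays are exponentially rare. Let
$$\Lambda=\lceil 4(U+d)/c\rceil .$$

**Lemma 4** (proof in App. B.3). *For every $u\in[-d,U]$, every equilibrium of $G_H^u$ satisfies $m_H\le2^{-\lfloor H/\Lambda\rfloor}$.*

A direct comparison of $G_H^U$ and $G_H^{-d}$ pairs an optimal strategy of one game with an optimal strategy of the other. Such a pair need not be an equilibrium, so Lemma 4 does not apply to it. We instead move $u$ continuously and use the classical marginal-value argument for zero-sum games [16].

**Theorem 2** (proof in App. B.3). $\quad 0\le V_H^{U}-V_H^{-d}\le(U+d)\,2^{-\lfloor H/\Lambda\rfloor}$.

## 4 HSVI for Undiscounted zs-POSGs

### 4.1 Algorithm

**Algorithm 1.** Input: a game $G$ satisfying (D), and $\epsilon>0$.

1. Compute $\mathcal W$ and $\beta^1_{\rm pun}$. If $B_0\notin\mathcal W$, return $+\infty$ and $\beta^1_{\rm pun}$.
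2. Compute $U$ and $d$, and set $H=1$.
3. Run zs-OMG-HSVI on $G_H^U$ with accuracy $\epsilon/8$. Keep its upper bound $\overline v$ and its strategy $\beta^2$.
4. Run zs-OMG-HSVI on $G_H^{-d}$ with accuracy $\epsilon/8$. Keep its lower bound $\underline v$ and its strategy $\beta^1$.
5. If $\overline v-\underline v>\epsilon/2$, double $H$ and go to line 3.
6. Return $\overline v$ and the two strategies of Lemma 3, with $\delta=\epsilon/(2|\underline v|+2d+\epsilon)$.

### 4.2 Finite-Time Convergence

Let $H_\epsilon=\Lambda\max\{1,\lceil\log_2(4(U+d)/\epsilon)\rceil\}$.

**Theorem 3.** *Every zs-POSG satisfying (D) has a value $V^*\in(-\infty,+\infty]$, which is finite exactly when $B_0\in\mathcal W$. Algorithm 1 stops in finite time, with $H<2H_\epsilon$ throughout. If $V^*=+\infty$, it reports this. Otherwise, it returns a number $\overline v\in[V^*,V^*+\epsilon]$ and finite-memory strategies that guarantee at least $V^*-\epsilon$ for Player 1 and at most $V^*+\epsilon$ for Player 2.*

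*Proof.* If $B_0\notin\mathcal W$, no strategy of Player 2 is safe. By Lemma 1(i) and (2), $\beta^1_{\rm pun}$ then earns $+\infty$ against all of them.

Suppose that $B_0\in\mathcal W$. Each line takes finite time. Theorem 1 gives $\overline v\le V_H^U+\epsilon/8$ and $\underline v\ge V_H^{-d}-\epsilon/8$. Once $H\ge H_\epsilon$, Theorem 2 gives $V_H^U-V_H^{-d}\le\epsilon/4$, and the loop stops.

By Lemma 3, Player 2's strategy guarantees at most $\overline v$. Player 1's strategy guarantees at least $\underline v-\epsilon/2\ge\overline v-\epsilon$. Thus
$$\overline v-\epsilon\ \le\ \sup_{\beta^1}\inf_{\beta^2}J\ \le\ \inf_{\beta^2}\sup_{\beta^1}J\ \le\ \overline v .$$
As $\epsilon$ is arbitrary, the value exists, and the guarantees follow. The memory used is described in Sec. 4.3. ∎

Any finite-horizon solver can be used in lines 3 and 4. The sequence-form LP gives the following worst-case bound.

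**Proposition 1** (proof in App. C). *With the sequence-form LP in lines 3 and 4, and $\epsilon\le1$ a power of two, Algorithm 1 runs in time $(2/\epsilon)^{C}$, where $C$ depends only on $G$. If all rewards outside $g$ are positive, then $C\le\exp_3(\mathrm{poly}(|G|))$.*

### 4.3 Execution

Player 2 remembers her history for $H$ steps and afterwards only the set $B(\theta^2)$. Player 1 tosses one biased coin at the start. She then either remembers her history for $H$ steps or runs the finite-memory strategy $\beta^1_{\rm pun}$.

Neither player needs to know the opponent's strategy. The coin makes Player 1's guarantee valid against unsafe strategies, which the truncated games exclude.

## 5 Lower Bounds

### 5.1 Optimality of the Running Time

For positive rewards and fixed $\epsilon$, Proposition 1 gives time $\exp_4(\mathrm{poly}(|G|))$. We show that none of the four exponentials can be removed. Three of them come from the duration of play.

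**Lemma 5** (clock; proof in App. D.1). *For each $n\ge1$, one can build in time $\mathrm{poly}(n)$ a game with $O(n^2)$ states that has the following property. For some finite $v_n\ge2\exp_3(n)$, Player 1 can guarantee $\mathbb E[T]\ge v_n$ and Player 2 can guarantee $\mathbb E[T]\le v_n$.*

With unit rewards, this game has value $v_n$, while $V_H^0\le H$. So the triply exponential search depth is needed. By comparison, finite values of POMDPs with positive costs are at most doubly exponential [11].

The fourth exponential comes from what a finite-state game can verify in that time. A *contest* is a zs-POSG without rewards that has two absorbing states, "1 wins" and "2 wins". Given a language $\mathcal L$ and a word $w$, the *right* player is Player 1 if $w\in\mathcal L$, and Player 2 otherwise.

**Lemma 6** (proof in App. D.2). *For each $\mathcal L\in$ 4EXP, there are a polynomial $p\ge1$ and a polynomial-time map from words $w$ to contests with the following property. The right player has a strategy that, against any opponent, wins within $\exp_3(p(|w|))$ steps with probability at least $0.9$.*

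The proof runs Feige and Kilian's referee [17] and stores its memory with the two players. Using provers as authenticated memory for a finite-state verifier goes back to [18, 19]. Here a failed check must also identify the cheater. For this we use an alternating chain in which the first inconsistent report loses, a principle also found in [20].

**Theorem 4** (proof in App. D.3). *For each $\mathcal L\in$ 4EXP, one can map a word $w$ in polynomial time to two games $G_w$ and $G'_w$, with finite values and with rewards in $\{1,9\}$ outside $g$, such that*
$$w\in\mathcal L\Rightarrow V^*(G_w)>4V^*(G'_w),\qquad w\notin\mathcal L\Rightarrow V^*(G'_w)>4V^*(G_w).$$
*Consequently, for some $a>0$, no deterministic algorithm running in time $\exp_4(|G|^{a})$ approximates the value of all such games within an additive error of 1, or within a factor of 2.*

### 5.2 Sharpness of the Assumption

**Proposition 2** (a consequence of [7]; proof in App. D.4). *If "$J_n(s,\pi)>0$" is replaced by "$J_n(s,\pi)\ge0$" in (D), no algorithm approximates the value within $1/4$. This holds even if Player 2 can end the game at any time.*

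## 6 Discussion

The finite-time convergence theorem of [1] extends from finite-horizon and discounted games to all zs-POSGs in which endless play favours the maximizer. The extension holds although the value function is no longer Lipschitz-continuous, and it provides finite-memory strategies with worst-case guarantees for both players.

These results are theoretical, and they give no speed-up on the games already covered by [1]. The upper bound that matches Theorem 4 uses the sequence-form LP as the inner solver. For rewards of both signs, the constants $c$ and $d$ are computable, but we have no a priori bound on them.

The constant $U$ is far too large for most instances. Any smaller valid bound $D$ in Lemma 1(ii) can be used instead. Computing such bounds during the search, and reusing HSVI's approximations when $H$ doubles, are natural next steps.

## References

1. A. Delage, O. Buffet, J. Dibangoye. HSVI for zs-POSGs using concavity, convexity and Lipschitz properties. arXiv:2110.14529, 2021.
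2. A. Delage, O. Buffet, J. S. Dibangoye, A. Saffidine. HSVI can solve zero-sum partially observable stochastic games. *Dynamic Games and Applications*, 2023.
3. E. C. Escudie, M. Sabatelli, O. Buffet, J. S. Dibangoye. ε-optimally solving two-player zero-sum POSGs. arXiv:2511.11282, 2025.
4. E. C. Escudie, M. Sabatelli, J. S. Dibangoye. An ε-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092, 2026.
5. D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14, 1996.
6. T. Smith, R. Simmons. Point-based POMDP algorithms: improved analysis and implementation. *UAI*, 2005.
7. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
8. D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16, 1991.
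9. S. D. Patek, D. P. Bertsekas. Stochastic shortest path games. *SIAM Journal on Control and Optimization* 37, 1999.
10. S. D. Patek. On partially observed stochastic shortest path problems. *CDC*, 2001.
11. K. Chatterjee, M. Chmelík, R. Gupta, A. Kanodia. Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence* 234, 2016.
12. K. Horák, B. Bošanský, K. Chatterjee. Goal-HSVI: heuristic search value iteration for goal POMDPs. *IJCAI*, 2018.
13. P. Tomášek, K. Horák, A. Aradhye, B. Bošanský, K. Chatterjee. Solving partially observable stochastic shortest-path games. *IJCAI*, 2021.
14. N. Bertrand, B. Genest, H. Gimbert. Qualitative determinacy and decidability of stochastic games with signals. *Journal of the ACM* 64, 2017.
15. V. Gripon, O. Serre. Qualitative concurrent stochastic games with imperfect information. *ICALP*, 2009.
16. H. D. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, 1956.
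17. U. Feige, J. Kilian. Making games short. *STOC*, 1997.
18. U. Feige, A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences* 44, 1992.
19. A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
20. F. Gensbittel, M. Pęski, J. Renault. Value-based distance between information structures. *Theoretical Economics* 17, 2022.
21. M. N. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences* 22, 1981.

## A Background

**Proof of Lemma 1.** Fix a family $\mathcal F$. A *knowledge set* of Player 1 is a set $K$ of pairs $(s,B)$ with $s\in B\in\mathcal F$. There are at most $N$ knowledge sets.

Call $a^1$ *fatal* at $K$ if $g$ can be reached in one step under $a^1$, from some $(s,B)\in K$ and with some action $\mathcal F$-allowed at $B$. After a non-fatal $a^1$ and an observation $z^1$, the knowledge set becomes
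$$\{(s',\mathrm{next}(B,a^2,z^2)):\ (s,B)\in K,\ a^2\text{ is }\mathcal F\text{-allowed at }B,\ P(s',z^1,z^2\mid s,a^1,a^2)>0\}.$$

Let $Y_0$ contain all knowledge sets. Let $Y_{n+1}$ contain those with a non-fatal action all of whose successors lie in $Y_n$. By induction, $\{(s,B)\}\in Y_n$ exactly when some pure strategy keeps all $\mathcal F$-paths of length at most $n$ from $(s,B)$ away from $g$.

The sequence $(Y_n)$ decreases, so it is constant from $n=N$ on. This leaves two cases.

- If $\{(s,B)\}\in Y_N$, Player 1 evades by staying in $Y_N$, with the knowledge set as her memory.
- Otherwise, every pure strategy is consistent with an $\mathcal F$-path from $(s,B)$ that reaches $g$ within $N$ steps.

There are at most $2^{|\mathcal S|}$ removal rounds, which gives the running time. Every action is safe at $\emptyset$. A nonempty $B\in\mathcal W$ has a safe action, since otherwise Player 1 would evade trivially and $B$ would be removed.

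*(i)* For each removed set, record a state and an evading strategy that caused its removal. If no set is removed, all strategies of Player 2 are safe and there is nothing to prove. Otherwise, let $\beta^1_{\rm pun}$ start by playing uniformly at random. Before each step of this random phase, with probability $1/2$, it picks a recorded strategy uniformly and follows it forever.

Let $\beta^2$ be unsafe. Take the largest $k$ such that $B(\theta^2)\in\mathcal F_k$ for all histories $\theta^2$ consistent with $\beta^2$. At these histories, $\beta^2$ uses only $\mathcal F_k$-allowed actions. Moreover, one of them has $B(\theta^2)\notin\mathcal F_{k+1}$. Let $s$ and $\pi^1$ be the state and strategy recorded for that set.

Since $s\in B(\theta^2)$, the following event has positive probability: play reaches $s$ with history $\theta^2$, and Player 1 switches to $\pi^1$ at that moment. From then on, play follows $\mathcal F_k$-paths consistent with $\pi^1$, so it never reaches $g$.

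*(ii)* Condition on the past and on Player 1's pure strategy. Until $g$ is reached, the current pair satisfies $s\in B\in\mathcal W$, and Player 1 cannot evade from it. Some $\mathcal W$-path consistent with her strategy thus reaches $g$ within $N$ steps. Under the fallback, this path has probability at least $(p_{\min}/|\mathcal A^2|)^N$. Applying this to successive blocks of $N$ steps bounds the expected time by $D$. ∎

## B Properties and Approximations of the Optimal Value

### B.1 A Drift Inequality

**Proof of Lemma 2.** The case of positive rewards is immediate.

In general, call $k\ge1$ a *witness* for $(s,\pi)$, where $s\in\mathcal S^\circ$ and $\pi$ is pure, if $\Pr_{s,\pi}(T\le k)>0$ or $J_k(s,\pi)>0$. This depends only on the first $k$ steps of $\pi$. By (D), every pair has a witness.

For fixed $s$, the finite prefixes of pure profiles that contain no witness form a finitely branching tree with no infinite branch. By König's lemma, this tree is finite. So there is a $K$ such that every pair has a witness $k(s,\pi)\le K$, and exhaustive search finds $K$.

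Let $\eta$ be the least positive number among the finitely many values $\Pr_{s,\pi}(T\le k)$ and $J_k(s,\pi)$ with $k\le K$. Set
$$\lambda=1+K\bar r/\eta,\qquad c=\eta/K,\qquad d=\lambda+K\bar r .$$
For $k=k(s,\pi)$, we have
$$J_k(s,\pi)+\lambda\Pr\nolimits_{s,\pi}(T\le k)\ge\eta .$$
Indeed, if the probability is zero then $J_k\ge\eta$. Otherwise the left side is at least $-K\bar r+\lambda\eta=\eta$.

Define $X_j=R_j-c\,\mathbf 1\{T>j\}+\lambda\,\mathbf 1\{T=j+1\}$. Since $ck\le\eta$,
$$\mathbb E_{s,\pi}\sum_{j<k(s,\pi)}X_j\ \ge\ 0. \tag{3}$$

Now fix $s$, $\pi$ and $n$, and cut the play into blocks. Let $t_0=0$. While $t_i<\min(T,n)$, let $t_{i+1}=t_i+k(S_{t_i},\pi_i)$, where $\pi_i$ is the pure profile that $\pi$ prescribes after the current pair of histories. Let $\tau$ be the first $t_i$ with $t_i\ge\min(T,n)$.

There are at most $n$ blocks. By (3), the sum of the $X_j$ over each block has nonnegative conditional expectation. Hence $\mathbb E\sum_{j<\tau}X_j\ge0$.

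On every play, $\tau$ exceeds $\min(T,n)$ by less than $K$, and the term $\lambda$ occurs at most once. Therefore
$$\sum_{j<\tau}X_j\ \le\ \sum_{j<n}R_j-c\min(T,n)+K\bar r+\lambda .$$
Taking expectations gives
$$J_n(s,\pi)\ge c\,\mathbb E_{s,\pi}[\min(T,n)]-d. \tag{4}$$

To obtain (1), condition on both pure strategies and on the play up to time $t$. On $\{T\le t\}$ there is no further reward. On $\{T>t\}$, apply (4) to the remaining $n-t$ steps, and average. ∎

### B.2 Bounding Approximations

**Proof of Lemma 3.** *(i)* At time $H$, Player 2's set lies in $\mathcal W$. By Lemma 1(ii), the expected reward from then on is at most $\bar rD\,m_H=U\,m_H$. Against any strategy of Player 1, we thus have $J\le J_H+U\,m_H\le\overline v$.

*(ii)* Against an unsafe $\beta^2$, the mixture has $\Pr(T=\infty)>0$, so $J=+\infty$ by (2).

If $\beta^2$ is safe, its first $H$ steps form a strategy of $G_H^{-d}$. Inequality (1) with $t=H$ then gives
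$$J(\beta^1,\beta^2)\ge J_H-d\,m_H\ge\underline v .$$
Also $J(\beta^1_{\rm pun},\beta^2)\ge-d$ by (2). The mixture earns at least $(1-\delta)\underline v-\delta d\ge\underline v-\delta(|\underline v|+d)$. ∎

### B.3 Width of the Approximations

**Proof of Lemma 4.** Fix an equilibrium of $G_H^u$ and a time $t\le H$. The part of the payoff collected from time $t$ on is
$$Q_t=\mathbb E\sum_{j=t}^{H-1}R_j+u\,m_H .$$

Player 2 could switch to the fallback at time $t$. This leaves the earlier rewards and $m_t$ unchanged. By Lemma 1(ii), the later rewards would total at most $U m_t$ in expectation. The final payment would also be at most $U m_t$. Since this deviation is not profitable, $Q_t\le2U m_t$.

On the other hand, (1) together with $u\ge-d$ and $m_H\le m_t$ gives
$$Q_t\ge c\sum_{j=t}^{H-1}m_j-2d\,m_t .$$
The sequence $(m_j)$ is nonincreasing. Whenever $t+\Lambda\le H$, we therefore have
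$$c\Lambda\,m_{t+\Lambda}\le2(U+d)\,m_t,$$
so $m_{t+\Lambda}\le m_t/2$. Iterating from $m_0=1$ proves the claim. ∎

**Proof of Theorem 2.** Let $f(u)=V_H^u$, and let $F_u=J_H+u\,m_H$ be the payoff. As $0\le m_H\le1$, the function $f$ is nondecreasing and 1-Lipschitz. It is thus differentiable almost everywhere and is the integral of its derivative.

Let $u\in(-d,U)$ be a point of differentiability, and let $u_k\downarrow u$. Choose $\beta^2$ optimal in $G_H^u$ and $\beta^1_k$ optimal in $G_H^{u_k}$. Then
$$\begin{aligned}
f(u_k)&\le F_{u_k}(\beta^1_k,\beta^2)=F_u(\beta^1_k,\beta^2)+(u_k-u)\,m_H(\beta^1_k,\beta^2)\\
&\le f(u)+(u_k-u)\,m_H(\beta^1_k,\beta^2).
\end{aligned}$$

The $H$-step behavioral strategies form a compact set, so a subsequence of $(\beta^1_k)$ converges to some $\beta^1$. The payoff is continuous in $u$ and in the strategies. Hence $\beta^1$ is optimal in $G_H^u$, and $(\beta^1,\beta^2)$ is an equilibrium. Passing to the limit and using Lemma 4,
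$$f'(u)\le m_H(\beta^1,\beta^2)\le2^{-\lfloor H/\Lambda\rfloor}.$$
Integrating over $[-d,U]$ completes the proof. ∎

## C HSVI for Undiscounted zs-POSGs

**Proof of Proposition 1.** The cost of lines 1 and 2 does not depend on $\epsilon$. The time and the set $B(\theta^2)$ are determined by the path, so the tree of $G_H^u$ has at most $2^{H\,\mathrm{poly}(|G|)}$ nodes. By Theorem 1, each LP is solved in time polynomial in this bound and in the bit lengths of $U$ and $d$. For a fixed game, $H<2H_\epsilon=O(\log(2/\epsilon))$. This proves the first claim.

With positive rewards, $d=0$ and $c\ge2^{-\mathrm{poly}(|G|)}$. Since $N\le\exp_2(\mathrm{poly}(|G|))$, the numbers $D$, $U$ and $\Lambda$ are at most $\exp_3(\mathrm{poly}(|G|))$. Lines 1 and 2 take doubly exponential time, and $H_\epsilon\le\exp_3(\mathrm{poly}(|G|))\log_2(2/\epsilon)$. This proves the second claim. ∎

## D Lower Bounds

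### D.1 The Clock

**Proof of Lemma 5.** Let $M=2^n$. Informally, Player 1 increments an $M$-bit counter by naming its lowest zero bit. The game stores just one bit of this counter, whose address Player 2 chooses and must keep repeating. As in the lower bounds of [14], a hidden spot check enforces this.

*Construction.* At each step, each player chooses a bit and observes only whether a *reset* occurs. Resets divide the play into *attempts*. An attempt is divided into *rounds* of $n$ steps. In a round, the bits of Players 1 and 2 spell integers $i$ and $j$ in $\{0,\dots,M-1\}$, most significant bit first.

The hidden state stores:

- the position in the round and the result so far of comparing $i$ with $j$;
- an index $k\in\{1,\dots,n\}$, drawn uniformly at the start of the attempt;
- the $k$-th bit played by Player 2 in the first round of the attempt;
- a bit $e$ and a flag, which start each attempt at $0$ and lowered.

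There is also an absorbing *trap* state, distinct from $g$. This makes $O(n^2)$ states.

At each step outside $g$ and the trap, a reset occurs with probability $1/2$. It leads to $g$ if the flag is raised, and to a new attempt otherwise. If there is no reset and the flag is raised, nothing changes. If there is no reset and the flag is lowered, the two bits are processed by these rules, in order.

1. In any round after the first, if Player 2's $k$-th bit differs from the stored one, play moves to the trap.
2. At the end of a round, nothing happens if $j>i$. If $j=i$, then $e$ must be $0$ and becomes $1$. If $j<i$, then $e$ must be $1$ and becomes $0$. A violated requirement raises the flag.

*One attempt.* Let $x=(i_1,i_2,\dots)$ be a sequence spelled by Player 1, and suppose that Player 2 always spells $j$. Let $t(x,j)\le\infty$ be the round in which the flag is raised if no reset occurs. The attempt ends in $g$ with probability
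$$\varphi(x,j)=2^{-n\,t(x,j)}.$$

This function is continuous in $x$ for the product topology. The vectors $(\varphi(x,j))_j$ thus form a compact subset of $\mathbb R^M$, whose convex hull is compact. By the minimax theorem, the game in which Player 1 minimizes $\varphi$ and Player 2 maximizes it has a value $q$. Both players have finitely supported optimal mixtures.

Suppose that no $j$ raises the flag during the first $t$ rounds of $x$. By induction on $t$, the values of $e$ for $j=0,\dots,M-1$ are then the binary digits of $t$. Hence $t<2^M$. Every $x$ therefore has some $j$ with $t(x,j)\le2^M$, and a uniform choice of $j$ shows that $q>0$.

Conversely, let $i_t$ be the position of the lowest zero bit of $t-1$, for $t<2^M$. This sequence has $t(x,j)\ge2^M$ for all $j$. So $q\le2^{-n2^M}\le1/\exp_3(n)$. Set $v_n=2/q$.

*Player 2's guarantee.* In each attempt, she draws a fresh $j$ from her optimal mixture and repeats it. The trap is never entered. Given the past and a pure strategy of Player 1, the latter spells a fixed sequence until the next reset. So each attempt ends in $g$ with conditional probability at least $q$. Each attempt has conditional mean length 2, whence $\mathbb E[T]\le2/q$.

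*Player 1's guarantee.* In each attempt, she draws a fresh $x$ from her optimal mixture. It suffices to consider a pure strategy of Player 2. If the trap has positive probability, then $\mathbb E[T]=\infty$. Assume that it does not.

Condition on a past of positive probability at the start of an attempt, and on $x$. Until the next reset, Player 2 spells a fixed sequence $j_1,j_2,\dots$, which does not depend on $x$. Consider the first step, if any, at which her bit differs from the corresponding bit of $j_1$. Up to that step, $e$ and the flag evolve as for the constant sequence $j_1$, whatever $k$ is.

If the flag were still lowered at that step, the trap would have positive probability, since $k$ may equal that position. So the flag is already raised, or there is no such step. In both cases the attempt ends in $g$ with probability $\varphi(x,j_1)$. The average over $x$ is at most $q$, and hence $\mathbb E[T]\ge2/q$. ∎

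### D.2 A Finite-State Referee

We use the following result.

**Theorem 5** (Feige and Kilian [17]). *Every language in EXP has a polynomial-time randomized referee with private coins, which exchanges messages with two players over private channels and then names a winner. The right player has a strategy that wins with probability at least $2/3$ against every strategy of the opponent.*

**Proof of Lemma 6.**

*Step 1: a referee with a queue.* Padding words to triply exponential length turns $\mathcal L$ into a language in EXP. Apply Theorem 5, letting the referee write the padding itself. A constant number of sequential repetitions, followed by a majority vote, raises $2/3$ to $0.95$. We also give the messages fixed lengths and exchange them bit by bit at fixed times, so that timing reveals nothing.

Now keep the referee's tapes, as tracks, in a first-in first-out queue with an end marker. Simulate each move by a fixed number of rotations of the queue, and append one blank cell per rotation. The slowdown is polynomial. We obtain a machine with finite control that, at each step,

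- reads a fair coin and one bit from each player, and pops the oldest symbol if its control state says so;
- pushes one symbol and sends one private bit to each player;
- changes its control state or names a winner.

Bits exchanged outside the scheduled times are dummies. The steps at which the machine pops are fixed in advance, and it never pops an empty queue. Its first steps push $w$, so it has $O(|w|)$ control states. Its alphabet depends only on $\mathcal L$. It halts within $h=\exp_3(p(|w|))$ steps for some polynomial $p\ge1$.

*Step 2: giving the queue to the players.* Embed the alphabet in a fixed finite field $\mathbb F$ with $|\mathbb F|\ge60$. Other field elements are read as a default symbol. A *key* is a pair $\kappa=(\alpha,\xi)\in\mathbb F^2$. We use a standard one-time authentication tag in the style of [21]:
$$\mathrm{tag}_{(\alpha,\xi)}\big(y,(\alpha',\xi')\big)=\xi+y\alpha+\alpha'\alpha^2+\xi'\alpha^3 .$$

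The hidden state of the contest consists of the control state, a *write key* and a *read key*. Both keys initially equal the same uniform key $\kappa_0$.

To push the $t$-th symbol $\mu$, the contest draws $y_{2t-1}\in\mathbb F$ and keys $\kappa_{2t-1},\kappa_{2t}$ uniformly and independently. It sets $y_{2t}=\mu-y_{2t-1}$ and, using the write key $\kappa_{2t-2}$, forms the *packets*
$$\Pi_j=\big(y_j,\ \kappa_j,\ \mathrm{tag}_{\kappa_{j-1}}(y_j,\kappa_j)\big)\in\mathbb F^4,\qquad j\in\{2t-1,2t\}.$$
Player 1 observes $\Pi_{2t-1}$ and Player 2 observes $\Pi_{2t}$, along with their bits. The write key becomes $\kappa_{2t}$.

An action consists of a bit and an element of $\mathbb F^4$, which is ignored unless the machine pops. A pop proceeds as follows.

1. The tag in Player 1's packet is checked with the read key. If it is wrong, Player 2 wins.
2. The tag in Player 2's packet is checked with the key contained in Player 1's packet. If it is wrong, Player 1 wins.
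3. The popped symbol is the sum of the two $y$-components. The read key becomes the key contained in Player 2's packet.

This contest has $O(|w|)$ states, and action and observation sets of constant size.

*Step 3: the right player's strategy.* She chooses her bits by her strategy from Step 1, ignoring the packets. At the $t$-th pop, she returns the $t$-th packet she received.

Fix a pure strategy of the opponent. Let $I$ be the set of indices of the opponent's packets, that is, the odd or the even positive integers. Write $\kappa_j=(\alpha_j,\xi_j)$. Define an *ideal run* with the same random choices. In it, packets are created and delivered as above, but the machine uses a true queue and ignores returned packets.

In the ideal run, condition on the machine's coins, on the right player's randomness, and on $(\alpha_{j-1})_{j\in I}$. For $j\in I$, the packet $\Pi_j$ is then uniform on $\mathbb F^4$, even given the opponent's earlier packets. Indeed, $y_j$ is uniform, $\kappa_j$ is fresh, and the tag is masked by $\xi_{j-1}$. This last element affects neither the machine nor anything else that the opponent sees.

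The opponent's packets are thus independent noise. This has two consequences.

- The opponent's bits follow a randomized strategy against the referee of Step 1. So the right player wins the ideal run with probability at least $0.95$.
- The opponent's entire view of the ideal run is independent of $(\alpha_{j-1})_{j\in I}$.

Let $\Pi_j$ be the first packet, if any, that the opponent returns incorrectly in the ideal run. The index $j$ and the nonzero difference $(\Delta y,\Delta\alpha,\Delta\xi,\Delta\mathrm{tag})$ between the returned and true packets are functions of the opponent's view. The returned packet is valid under $\kappa_{j-1}$ only if
$$\Delta\mathrm{tag}=\Delta y\,\alpha_{j-1}+\Delta\alpha\,\alpha_{j-1}^2+\Delta\xi\,\alpha_{j-1}^3 .$$
This equation has at most three solutions $\alpha_{j-1}$. It therefore holds with probability at most $3/|\mathbb F|\le0.05$.

The real run agrees with the ideal run until that packet is checked. All earlier checks succeed, and this check uses the true key $\kappa_{j-1}$. If it fails, the right player wins at once. If no packet is returned incorrectly, both runs have the same winner. So the right player wins the real run within $h$ steps with probability at least $0.95-0.05=0.9$. ∎

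### D.3 The Reduction

**Proof of Theorem 4.** Apply Lemma 6 to $\mathcal L$ and to its complement, with a common polynomial $p$. Let $h=\exp_3(p(|w|))\ge16$ and $n=p(|w|)+1$. Let $v=v_n$ be as in Lemma 5. Then
$$v\ge2\exp_3(n)\ge2h^2\ge5(h+1).$$

The game $G_w$ has two phases.

- The first phase is the contest for $\mathcal L$ and $w$, with reward 1 per step. Player 2 has an extra action, *resign*, which makes Player 1 the winner.
- When a winner is named, this is announced and the clock of Lemma 5 starts. The reward per step, including in the trap, is 9 if Player 1 won and 1 otherwise.

The value is finite, because resigning at once and then playing the clock costs Player 2 at most $1+9v$.

Suppose that $w\in\mathcal L$. Player 1 uses her strategies from Lemmas 6 and 5. Resignation can only raise her probability of winning the contest. All rewards are nonnegative, so
$$V^*(G_w)\ge0.9\cdot9v=8.1v .$$

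Suppose that $w\notin\mathcal L$. Player 2 uses her strategies from the same lemmas, and resigns if the contest is still running after $h$ steps. She loses the contest with probability at most $0.1$, so
$$V^*(G_w)\le h+1+(0.9+0.1\cdot9)v\le2v .$$

Define $G'_w$ in the same way from the complement of $\mathcal L$, with the same clock. One of the two values is then at least $8.1v$ and the other at most $2v$, according to whether $w\in\mathcal L$. Approximations within an additive error of 1, or within a factor of 2, reveal which is larger.

By the time hierarchy theorem, some $\mathcal L\in$ 4EXP cannot be decided in time $O(\exp_4(|w|))$. For long words, its two games have size at most $|w|^{k}$ for some constant $k$. An approximation algorithm running in time $\exp_4(|G|^{1/(2k)})$ would decide $\mathcal L$ in time $O(\exp_4(|w|))$, a contradiction. ∎

### D.4 Undecidability

**Proof of Proposition 2.** By [7], no algorithm distinguishes probabilistic finite automata that accept some word with probability above $4/5$ from those that accept every word with probability at most $1/5$.

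Given such an automaton, build a game in which Player 1 has a single action and Player 2 is blind. Each letter is an action of Player 2 that moves the automaton and has reward 0. An extra action, *stop*, leads to $g$, with reward $-1$ in accepting states and 0 elsewhere.

A pure profile that avoids $g$ never stops, so $J_n=0$ for all $n$ and the weakened assumption holds. The value is minus the supremum of the acceptance probabilities. It is below $-4/5$ in the first case and at least $-1/5$ in the second. An approximation within $1/4$ would distinguish the two. ∎
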